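\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Op}{\mathcal{O}_p}
\newcommand{\sig}{\sigma^{\star 2}}
\newcommand{\new}{_{\mathrm{new}}}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\bd}{bd}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}

\title{A Short Proof that Agreement Reduces Prediction Error\\ in Cooperative Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Ding, Li, Narasimhan and Tibshirani on {\em cooperative learning}: under a latent factor model, a small ``agreement'' penalty lowers the mean squared error of prediction. Their result consists of an exact formula for the derivative of the error at zero penalty and two large-sample expansions. We obtain all three by differentiating the fit before taking expectations, so that the bias and variance of the penalized estimator never have to be computed. The derivative is a single trace. The exact formula then follows from the Cayley--Hamilton identity for a $2\times2$ matrix of determinant one, and the expansions follow by scaling. The trace also shows that the derivative is negative with probability one for every sample size $n\geq2$, and the argument extends to any number of views and features.
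\end{abstract}

\section{Introduction}

Many studies measure several sets of features, or ``views'', on the same subjects and use them together to predict an outcome. The most direct strategy, {\em early fusion}, pools the features in one regression. {\em Cooperative learning} \citep{ding2022} adds a penalty, with weight $\rho$, on the difference between the contributions that the views make to the fit.

As an example, suppose that a gene and a protein are both noisy readouts of the biological process that drives an outcome. Early fusion estimates their regression coefficients without bias. Does it help to pull their contributions together? If so, how fast does the prediction error fall as the penalty is switched on?

The theoretical result of \citet[Appendix D, Propositions 1--3]{ding2022} answers both questions. Its proof finds the two penalized coefficients explicitly, and works out their biases, variances and covariance as rational functions of $\rho$. These are combined and differentiated, and the four polynomials in the answer are then expanded for large $n$.

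In this paper, we prove the same three propositions without those calculations. To first order in $\rho$, the penalty multiplies the least squares estimate by $I-\rho K$, for a simple matrix $K$. The mean and covariance of {\em ordinary} least squares therefore determine the derivative. Moreover, the penalty matrix is the Gram matrix with the sign of one view reversed. This forces $\det K=1$, which accounts for the exact formula.

Section \ref{sec:setup} sets up the problem and reviews earlier work. Section \ref{sec:theory} states and proves the three propositions. Section \ref{sec:more} treats more than two views, and we close with a discussion.

\section{Cooperative learning as shrinkage}
\label{sec:setup}

\subsection{The latent factor model}

Let $(X_i,Z_i,Y_i)$, $i=1,\dots,n$, and a test point $(X\new,Z\new,Y\new)$ be independent copies of
\begin{equation}
X=\gamma_xU+\varepsilon_x,\qquad Z=\gamma_zU+\varepsilon_z,\qquad Y=\gamma_yU+\varepsilon_y,
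\label{eq:model}
\end{equation}
where $U,\varepsilon_x,\varepsilon_z,\varepsilon_y$ are independent centered Gaussian variables with variances $1,\sigma_x^2,\sigma_z^2,\sigma_y^2$. We take $n\geq2$, $\sigma_x,\sigma_z>0$ and $Y\not\equiv0$; the original statements need these conditions for their denominators to be nonzero. The covariance matrix of $w=(X,Z)\T$ and its determinant are
\[
\Sigma=\begin{pmatrix}\gamma_x^2+\sigma_x^2&\gamma_x\gamma_z\\ \gamma_x\gamma_z&\gamma_z^2+\sigma_z^2\end{pmatrix},
\qquad
\Delta=\sigma_x^2\gamma_z^2+\sigma_z^2\gamma_x^2+\sigma_x^2\sigma_z^2>0.
\]
We also put
\begin{equation}
\sig=\sigma_y^2+\frac{\gamma_y^2}{1+\gamma_x^2/\sigma_x^2+\gamma_z^2/\sigma_z^2}
=\sigma_y^2+\frac{\gamma_y^2\sigma_x^2\sigma_z^2}{\Delta}>0.
\label{eq:sigma}
\end{equation}

\subsection{Cooperative regression with two data views}

Collect the training data in vectors $\bx,\bz,\by\in\mathbb{R}^n$. The cooperative estimate $\hat\theta(\rho)$ minimizes
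\begin{equation}
\frac12\|\by-\bx\theta_x-\bz\theta_z\|^2+\frac{\rho}{2}\|\bx\theta_x-\bz\theta_z\|^2
\label{eq:objective}
\end{equation}
over $\theta=(\theta_x,\theta_z)\T$. Its mean squared error (MSE), given the training features, is
\[
\MSE(\rho)=\E\Bigl[\bigl(Y\new-w\new\T\hat\theta(\rho)\bigr)^2\Bigm|\bx,\bz\Bigr].
\]
Let $W=(\bx\;\;\bz)$ and $D=\diag(1,-1)$, and define
\[
G=W\T W,\qquad H=DGD,\qquad K=G^{-1}H.
\]
The entries of $W$ have a joint density, so $G$ and $H$ are positive definite with probability one. We work on this event throughout. The penalty in \eqref{eq:objective} is $\frac{\rho}{2}\theta\T H\theta$, and the normal equations are $(G+\rho H)\hat\theta(\rho)=W\T\by$. Multiplying by $G^{-1}$ gives
\begin{equation}
\hat\theta(\rho)=(I+\rho K)^{-1}\hat\theta(0),
\qquad\text{and hence}\qquad
\hat\theta'(0)=-K\hat\theta(0).
\label{eq:shrink}
\end{equation}
Here $\hat\theta(0)=G^{-1}W\T\by$ is the early fusion estimate, and primes denote derivatives in $\rho$.

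\subsection{Relation to existing approaches}

The three formulas proved below are due to \citet{ding2022}, and theirs is the only earlier proof of them that we know. We keep its preliminary step of writing $Y$ as a linear function of $(X,Z)$ plus independent noise, and replace the calculations that follow.

The underlying principle comes from {\em ridge regression}. \citet{hoerl1970} showed that a small ridge penalty improves on least squares, because it lowers the variance to first order and adds squared bias only to second order. \citet{theobald1974} extended the comparison to general quadratic losses. Since \eqref{eq:objective} is a ridge problem in the variable $H^{1/2}\theta$, the existence of a helpful $\rho$ can also be deduced from Theobald's result. Lemma \ref{lem:trace} is a first-order form of this classical principle, and we claim no novelty for the principle. Those arguments also pass through the bias and variance of the penalized estimator, and we do not rely on them.

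Agreement penalties have since been studied for other purposes. The sign matrix $D$ appears in {\em cooperative component analysis} \citep{ding2024}, an unsupervised method. In their work on {\em Meta Fusion}, \citet{liang2025} analyze the effect of a similar penalty on the error of each individual learner, whereas the quantity considered here is the error of the combined prediction.

\section{Theoretical analysis under the factor model}
\label{sec:theory}

We keep the numbering and the constants of \citet{ding2022}. The only addition is the last sentence of Proposition~\ref{prop:exact}.

\begin{prop}
\label{prop:exact}
With probability one,
\[
\MSE'(0)=\sig\,(C_2B_1-2C_1B_2)/C_2^3,
\]
where
\begin{align*}
C_2&=(\bx\T\bx)(\bz\T\bz)-(\bx\T\bz)^2,\\
B_2&=2\bigl[(\bx\T\bx)(\bz\T\bz)+(\bx\T\bz)^2\bigr],\\
C_1&=\bigl[(\gamma_x^2+\sigma_x^2)\,\bz\T\bz+(\gamma_z^2+\sigma_z^2)\,\bx\T\bx-2\gamma_x\gamma_z\,\bx\T\bz\bigr]C_2,\\
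B_1&=2\bigl[(\gamma_x^2+\sigma_x^2)\,\bz\T\bz+(\gamma_z^2+\sigma_z^2)\,\bx\T\bx+2\gamma_x\gamma_z\,\bx\T\bz\bigr]C_2.
\end{align*}
This derivative is strictly negative for every $n\geq2$.
\end{prop}

\begin{prop}
\label{prop:asymp}
As $n\to\infty$ with the model parameters fixed,
\[
\MSE'(0)=-\frac4n\Bigl(1+\frac{2\gamma_x^2\gamma_z^2}{\Delta}\Bigr)
\Bigl(\sigma_y^2+\frac{\gamma_y^2\sigma_x^2\sigma_z^2}{\Delta}\Bigr)+\Op(n^{-3/2}).
\]
\end{prop}

As usual, $\Op(a_n)$ is a term whose ratio to $a_n$ is bounded in probability. The first two propositions give the absolute rate at which the error falls. The third gives the relative rate, whose leading term depends only on $n$ and the distribution of the features.

\begin{prop}
\label{prop:ratio}
As $n\to\infty$ with the model parameters fixed,
\[
\frac{\MSE'(0)}{\MSE(0)}=-\frac4n\Bigl(1+\frac{2\gamma_x^2\gamma_z^2}{\Delta}\Bigr)+\Op(n^{-3/2}).
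\]
\end{prop}

\subsection{Proof of Proposition \ref{prop:exact}}

All three proofs start from the following lemma.

\begin{lemm}
\label{lem:trace}
$\MSE(0)=\sig\bigl(1+\tr(G^{-1}\Sigma)\bigr)$ and $\MSE'(0)=-2\sig\tr(KG^{-1}\Sigma)$.
\end{lemm}

\begin{proof}
By joint normality, $Y=w\T\theta^\star+\varepsilon$ for a fixed vector $\theta^\star$ and a centered variable $\varepsilon$ independent of $w$. The conditional density of $U$ given $w$ is proportional to
\[
\exp\Bigl\{-\tfrac12\bigl[u^2+(X-\gamma_xu)^2/\sigma_x^2+(Z-\gamma_zu)^2/\sigma_z^2\bigr]\Bigr\},
\]
so $1/\Var(U\mid w)$ is the coefficient of $u^2$ in the square brackets. By \eqref{eq:sigma}, $\Var(\varepsilon)=\sigma_y^2+\gamma_y^2\Var(U\mid w)=\sig$. Averaging over the independent test point now gives
\begin{equation}
\MSE(\rho)=\sig+\E\bigl[(\hat\theta(\rho)-\theta^\star)\T\,\Sigma\,(\hat\theta(\rho)-\theta^\star)\bigm|W\bigr].
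\label{eq:risk}
\end{equation}

Given $W$, the least squares error $e=\hat\theta(0)-\theta^\star=G^{-1}W\T(\by-W\theta^\star)$ has mean zero and covariance $\sig G^{-1}$. Setting $\rho=0$ in \eqref{eq:risk} proves the first claim.

By \eqref{eq:shrink}, the integrand in \eqref{eq:risk} is a quadratic polynomial in $e$ whose coefficients, given $W$, are nonrandom and smooth in $\rho$ near $0$. We may therefore differentiate inside the expectation. Since $\hat\theta'(0)=-K(\theta^\star+e)$,
\[
\MSE'(0)=-2\,\E\bigl[e\T\Sigma K(\theta^\star+e)\bigm|W\bigr]=-2\sig\tr(KG^{-1}\Sigma).\qedhere
\]
\end{proof}

The sign in Proposition \ref{prop:exact} follows at once. The matrices $KG^{-1}=G^{-1}HG^{-1}$ and $\Sigma$ are positive definite, so their product has positive trace.

For the formula, observe that $\det H=\det G=C_2$. Thus $\det K=1$, and the Cayley--Hamilton identity reads $K=(\tr K)I-K^{-1}$. As $K^{-1}G^{-1}=H^{-1}$, the lemma becomes
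\begin{equation}
\MSE'(0)=2\sig\bigl[\tr(H^{-1}\Sigma)-\tr(G^{-1}H)\tr(G^{-1}\Sigma)\bigr].
\label{eq:three}
\end{equation}
For symmetric $2\times2$ matrices $P$ and $Q$ with $P$ invertible,
\begin{equation}
\tr(P^{-1}Q)=\frac{P_{22}Q_{11}+P_{11}Q_{22}-2P_{12}Q_{12}}{\det P}.
\label{eq:two}
\end{equation}
Since $H$ is $G$ with its off-diagonal entries negated, the three traces in \eqref{eq:three} are, in order, $B_1/(2C_2^2)$, $B_2/C_2$ and $C_1/C_2^2$. This is the stated formula. \qed

\subsection{Proof of Proposition \ref{prop:asymp}}

Lemma \ref{lem:trace} says that $\MSE'(0)=-2\sig f(G)$, where $f(A)=\tr\bigl(A^{-1}(DAD)A^{-1}\Sigma\bigr)$. The function $f$ is homogeneous of degree $-1$ and smooth near $\Sigma$, and $G/n=\Sigma+\Op(n^{-1/2})$ by the central limit theorem. Hence
\[
f(G)=\frac{f(G/n)}{n}=\frac{f(\Sigma)}{n}+\Op(n^{-3/2}).
\]
By \eqref{eq:two}, $f(\Sigma)=\tr(\Sigma^{-1}D\Sigma D)=2(\Sigma_{11}\Sigma_{22}+\Sigma_{12}^2)/\Delta=2(1+2\gamma_x^2\gamma_z^2/\Delta)$. The second expression for $\sig$ in \eqref{eq:sigma} gives the result. \qed

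\subsection{Proof of Proposition \ref{prop:ratio}}

Since $G/n\to\Sigma$ in probability, $G^{-1}=\Op(n^{-1})$, and Lemma \ref{lem:trace} gives $\MSE(0)=\sig\bigl(1+\Op(n^{-1})\bigr)$. Divide the expansion in Proposition \ref{prop:asymp} by this. \qed

\medskip

{\bf Remark A.} The MSE is smooth near $\rho=0$, so by Proposition \ref{prop:exact} it is strictly decreasing on an interval around $0$, which depends on $W$. \citet{ding2022} draw this conclusion with high probability, from the large-sample expansion. Here it holds almost surely for each $n\geq2$.

{\bf Remark B.} The identity $\det K=1$ has a simple interpretation. If $\bx$ and $\bz$ are scaled to unit length and $r=\bx\T\bz$, then $K$ has eigenvectors $(1,1)\T$ and $(1,-1)\T$, with eigenvalues $(1-r)/(1+r)$ and $(1+r)/(1-r)$. The penalty thus shrinks the sum and the difference of the two coefficients at reciprocal initial rates. When $r$ is near $1$, it acts mostly on the difference, which is the direction that least squares estimates poorly.

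\section{Extension to more than two data views}
\label{sec:more}

Suppose that $w\in\mathbb{R}^p$ is divided into $M\geq2$ views, with training matrix $W=(W_1\;\cdots\;W_M)$ and $n\geq p$. Let $(w,Y)$ be centered and jointly Gaussian, with $\Sigma=\Var(w)$ positive definite and $\sig=\Var(Y\mid w)>0$. Write $\bd(A)$ for the block diagonal part of a matrix $A$, with one block for each view. The agreement penalty of \citet{ding2022} is $\rho/2$ times
\[
\sum_{m<m'}\|W_m\theta_m-W_{m'}\theta_{m'}\|^2=\theta\T H\theta,
\qquad H=M\bd(G)-G.
\]
This $H$ is positive semidefinite and nonzero. Apart from the evaluation of $\sig$, the proofs of \eqref{eq:shrink} and Lemma~\ref{lem:trace} used neither the dimension nor the factor structure. Therefore, with probability one,
\[
\MSE'(0)=-2\sig\tr(G^{-1}HG^{-1}\Sigma)<0.
\]
Replacing $DAD$ by $M\bd(A)-A$ in the definition of $f$, the proofs of Propositions \ref{prop:asymp} and \ref{prop:ratio} give, for fixed $p$,
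\[
\frac{\MSE'(0)}{\MSE(0)}=-\frac2n\Bigl[M\tr\bigl(\Sigma^{-1}\bd(\Sigma)\bigr)-p\Bigr]+\Op(n^{-3/2}).
\]
With one feature per view, the trace here is the sum of the population variance inflation factors.

\section{Discussion}

We have derived the exact derivative of the prediction error, its sign and both of its expansions from one trace. The proof uses Gaussian conditioning, the first two moments of least squares, two identities for $2\times2$ matrices and the central limit theorem.

The trace also separates two aspects of the result. The {\em sign} of the derivative is a general effect of shrinkage, and is negative even for independent views. Its {\em size} reflects the shared signal: the factor $1+2\gamma_x^2\gamma_z^2/\Delta$ equals $(1+c^2)/(1-c^2)$, where $c$ is the correlation between $X$ and $Z$. Like the original theorem, these statements concern small $\rho$ and no lasso penalty, and they do not address the choice of $\rho$ by cross-validation.

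\end{document}
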